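\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rad}{\hat{\mathcal{R}}}
\newcommand{\x}{\bm{x}}
\newcommand{\al}{\bm{\alpha}}

\begin{document}

\title{Density Ratio Estimation with Softplus Loss:\\ A Hold-Out Proof of the Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
Density ratio models trained under the Softplus (SP) loss are used to subsample generative adversarial networks (GANs). Ding, Wang and Welch bounded the error of such a model by the empirical Rademacher complexity of its hypothesis space. The standard route to their bound rests on McDiarmid's inequality, symmetrization with a ghost sample, and the contraction lemma. In this paper, we give a short, self-contained proof that needs none of the three. We split the real sample at random and choose the function that overfits one part the most. Comparing two such maximizers produces the complexity term. The only remaining quantity that needs a tail bound is a hold-out error, which is a sum of conditionally independent variables. The proof yields the full theorem with the complexity term halved, and it avoids three gaps in the original argument.
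\end{abstract}

\begin{IEEEkeywords}
Density ratio estimation, Softplus loss, Rademacher complexity, sample splitting
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{\textit{enerative}} \textit{adversarial networks} (GANs) \cite{goodfellow} sample from a density $p_g$ that only approximates the data density $p_r$. Given the ratio $r=p_r/p_g$, the mismatch can be corrected after training, by rejection sampling \cite{azadi} or by a Markov chain \cite{turner}. Ding, Wang and Welch \cite{ding} learn $r$ from real and fake samples by minimizing the \textit{Softplus} (SP) loss. Their main theorem \cite[Theorem 3]{ding} gives the rate of convergence of this estimator when fake samples are plentiful. A conditional version of the method appears in \cite{ding2}.

The proof in \cite{ding}, like the earlier analysis in \cite{uehara}, calls on the general theory of Rademacher complexity. Written out in full, it contains a martingale argument, a second sample that is exchanged with the first, and an induction over the sample points. We know of no earlier proof of the theorem that avoids these steps.

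In this paper, we replace all three by a single random split of the observed sample. The contributions are the following:
\begin{itemize}
\item In Section \ref{sec:real}, we bound the deviation on the real sample, for every outcome, by a complexity term plus an average of hold-out errors. A tail bound then follows from the exponential moment of an independent sum.
\item In Section \ref{sec:rate}, we deduce the theorem of \cite{ding}. The complexity term is halved, and one additive term and two assumptions are dropped.
\item In Section \ref{sec:example}, we show that the required number of fake samples must depend on the number of real ones. This fixes the meaning of the hypothesis that the fake sample is large enough.
\end{itemize}
The whole proof is in Section \ref{sec:method}. It quotes no concentration inequality and no result on empirical processes.

\section{Related works}
\subsection{Density Ratio Estimation Under the Softplus Loss}\label{sec:setting}
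Let $\x_1,\dots,\x_n$ be independent draws from $p_r$, and suppose we also have $m$ independent draws from $p_g$. (In \cite{ding}, $n$ and $m$ are called $n_r$ and $n_g$.) We write $P$ and $Q$ for expectation under $p_r$ and $p_g$, and $\hat P$ and $\hat Q$ for the two sample averages.

A density ratio model is a family of nonnegative measurable functions $\cH=\{\hat r(\cdot;\al):\al\in\cA\}$. Its empirical Rademacher complexity is
\begin{equation*}
\Rad(\cH)=\E_\rho\sup_{h\in\cH}\Big|\frac1n\sum_{i=1}^n\rho_ih(\x_i)\Big|,
\end{equation*}
where $\E_\rho$ is the average over all $\rho\in\{-1,1\}^n$. Put
\begin{equation*}
\sigma(t)=\frac{e^t}{1+e^t},\qquad \ell(t)=t\sigma(t)-\log(1+e^t),
\end{equation*}
and abbreviate $\sigma_h=\sigma\circ h$, $g_h=\ell\circ h$ and $g(\x;\al)=\ell(\hat r(\x;\al))$. The SP loss is the Bregman objective \cite{sugiyama} generated by $\log(1+e^t)$. Its population and empirical forms are
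\begin{equation*}
BR(h)=Qg_h-P\sigma_h,\qquad \widehat{BR}(h)=\hat Qg_h-\hat P\sigma_h.
\end{equation*}
Let $r_0$ minimize $BR$ over $\cH$, and let $r_s$ minimize $\widehat{BR}$ over $\cH$.

Theorem 3 of \cite{ding} assumes that $\cA$ is compact, that $g$ is continuous in $\al$, that $g$ has an envelope, that this envelope is integrable under $p_g$, and that $m$ is large enough. It states that for $0<\delta'\le\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\begin{aligned}
BR(r_s)-BR(r)\le{}&\frac1m+\Rad(\cH)+4\sqrt{\frac{\log(2/\delta')}{n}}\\
&+BR(r_0)-BR(r).
\end{aligned}
\end{equation}

\subsection{Rademacher Bounds and the Existing Proof}
The proof in \cite{ding} treats the fake sample by the uniform law of large numbers \cite{jennrich}. For the real sample, it cites the Rademacher bound \cite{koltchinskii,bm} and the contraction lemma \cite{lt}. The usual derivation \cite{mohri} has three parts:
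\begin{enumerate}
\item McDiarmid's inequality \cite{mcdiarmid} replaces both the largest deviation and the empirical complexity by their expectations.
\item A ghost sample relates these two expectations.
\item Contraction removes $\sigma$, one coordinate at a time.
\end{enumerate}
Recent accounts of the Rademacher bound, such as \cite[Theorem 9.5]{bss}, also proceed by McDiarmid's inequality and symmetrization. Our proof never takes the expectation of the deviation or of the complexity over the real sample.

The argument in \cite{ding} also needs repair in three places:
\begin{enumerate}[label=\alph*)]
\item The uniform law is used with tolerance $1/(2m)$, although it requires a tolerance that does not depend on $m$.
\item The inequality $\Rad(\sigma\circ\cH)\le\Rad(\cH)/4$ of \cite[Lemma 1]{ding} fails for $\cH=\{0\}$, because of the absolute value in the definition of $\Rad$.
\item Two failure probabilities are combined by taking their maximum instead of their sum.
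\end{enumerate}
We will see that \eqref{eq:source} is nevertheless true with its stated constants.

\subsection{Sample Splitting}
Measuring complexity by the discrepancy between two parts of a sample goes back at least to \cite{koltchinskii,bbl}. Hypotheses fitted on half-samples appear in the bounds of Syrgkanis \cite{syrgkanis} and Sachs et al.\ \cite{sachs}, both of which use a ghost sample. Controlling an average of dependent sums by Jensen's inequality is Hoeffding's device \cite[Section 5]{hoeffding}. Blum, Kalai and Langford \cite{bkl} used convexity in this way for averages of hold-out errors.

Our comparison of two maximizers is the familiar argument that subgradients are monotone. It takes the place of the two-point step in the contraction lemma. What we add is a way to combine these ideas, namely the objective \eqref{eq:F} and the decomposition \eqref{eq:ABC} below, which we have not seen elsewhere.

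\section{Method}\label{sec:method}
\subsection{Properties of the Softplus Loss}
Throughout this section, $\cA$ is compact and $\al\mapsto g(\x;\al)$ is continuous for every $\x$.

We have $0<\sigma<1$ and $0<\sigma'\le 1/4$. The identity $\ell=\sigma\log\sigma+(1-\sigma)\log(1-\sigma)$ gives $-\log2\le\ell\le0$. Hence the two envelope assumptions hold automatically, and $-2\le BR\le0$.

Since $\ell'(t)=t\sigma'(t)$, the restriction of $\ell$ to $[0,\infty)$ is strictly increasing and has a continuous inverse. Therefore $\hat r(\x;\al)$ is continuous in $\al$. By bounded convergence, so are $P\sigma_h$ and $Qg_h$. It follows that $r_0$ and $r_s$ exist. It also follows that each supremum below can be taken over a countable dense set of parameters, and so is measurable.

We fix a minimizer $r_0$ and put
\begin{equation*}
u_h=\sigma_h-\sigma_{r_0},\qquad\text{so that } |u_h|\le1.
\end{equation*}

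\subsection{A Hold-Out Bound for the Real Sample}\label{sec:real}
We need one elementary fact, a case of Hoeffding's lemma \cite{hoeffding}: if $|U|\le1$, then
\begin{equation}\label{eq:mgf}
\E e^{\lambda(U-\E U)}\le e^{\lambda^2/2}.
\end{equation}
Indeed, the logarithm of the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of $U$ under the law reweighted by $e^{\lambda U}$, which is at most $1$.

\begin{lemma}\label{lem:real}
For every $s>0$, with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:real}
\sup_{h\in\cH}(\hat P-P)u_h\le\frac12\Rad(\cH)+\frac1{2\sqrt n}+\sqrt{\frac{8s}{n}}.
\end{equation}
\end{lemma}

\begin{proof}
The supremum is an increasing limit of maxima over fixed finite subsets of $\cH$. It therefore suffices to bound the maximum over a fixed finite list $\cH_0\subseteq\cH$.

For each $\rho\in\{-1,1\}^n$, let $h_\rho$ be the first element of $\cH_0$ that maximizes
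\begin{equation}\label{eq:F}
F_\rho(h)=\frac1n\sum_{i=1}^n(1+\rho_i)u_h(\x_i)-Pu_h.
\end{equation}
The points with $\rho_i=-1$ are held out: they play no part in the choice of $h_\rho$. For every $h\in\cH_0$,
\begin{equation}\label{eq:average}
(\hat P-P)u_h=\E_\rho F_\rho(h)\le\E_\rho F_\rho(h_\rho).
\end{equation}
Write $u_\rho=u_{h_\rho}$ and $\bar\rho=\frac1n\sum_i\rho_i$. Since $1+\rho_i=2\rho_i+(1-\rho_i)$,
\begin{equation}\label{eq:ABC}
\begin{aligned}
F_\rho(h_\rho)={}&\underbrace{\frac2n\sum_{i=1}^n\rho_iu_\rho(\x_i)}_{A_\rho}
+\underbrace{(-\bar\rho)\,Pu_\rho}_{B_\rho}\\
&+\underbrace{\frac2n\sum_{i:\,\rho_i=-1}\big(u_\rho(\x_i)-Pu_\rho\big)}_{C_\rho}.
\end{aligned}
\end{equation}
We show that the averages of these three terms are bounded by the three terms on the right of \eqref{eq:real}.

\emph{First term.} Fix $i$ and all signs except $\rho_i$. Let $F^\pm$ and $h^\pm$ be the objective and its maximizer when $\rho_i=\pm1$. Then $F^+(h^+)\ge F^+(h^-)$ and $F^-(h^-)\ge F^-(h^+)$. Since $F^+(h)-F^-(h)=2u_h(\x_i)/n$, adding these inequalities gives $u_{h^+}(\x_i)\ge u_{h^-}(\x_i)$. As $0<\sigma'\le1/4$, we get $h^+(\x_i)\ge h^-(\x_i)$ and then
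\begin{equation*}
u_{h^+}(\x_i)-u_{h^-}(\x_i)\le\tfrac14\big(h^+(\x_i)-h^-(\x_i)\big).
\end{equation*}
Averaging over the other signs and summing over $i$ yields
\begin{equation*}
\E_\rho A_\rho\le\frac12\,\E_\rho\frac1n\sum_{i=1}^n\rho_ih_\rho(\x_i)\le\frac12\Rad(\cH).
\end{equation*}

\emph{Second term.} Since $\E_\rho\bar\rho=0$ and $\E_\rho\bar\rho^2=1/n$,
\begin{equation*}
\E_\rho B_\rho=\E_\rho\big[\bar\rho\,(\tfrac12-P\sigma_{h_\rho})\big]\le\tfrac12\E_\rho|\bar\rho|\le\frac1{2\sqrt n}.
\end{equation*}

\emph{Third term.} So far the sample was arbitrary; now we use its randomness. Fix $\rho$ and condition on the points with $\rho_i=1$. Then $u_\rho$ is a fixed function, and $C_\rho$ is a sum of at most $n$ independent centered terms. Applying \eqref{eq:mgf} to each term, with $2\lambda/n$ in place of $\lambda$, gives $\E e^{\lambda C_\rho}\le e^{2\lambda^2/n}$. By Jensen's inequality,
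\begin{equation*}
\E\exp(\lambda\E_\rho C_\rho)\le\E_\rho\E e^{\lambda C_\rho}\le e^{2\lambda^2/n}.
\end{equation*}
Markov's inequality with $\lambda=\sqrt{ns/2}$ now gives
\begin{equation*}
\Pr\big\{\E_\rho C_\rho>\sqrt{8s/n}\big\}\le e^{s-2s}=e^{-s}.
\end{equation*}
Inserting the three bounds into \eqref{eq:average} proves the lemma.
\end{proof}

\subsection{Rate of Convergence}\label{sec:rate}
No rate is needed for the fake sample. The next lemma is the classical uniform law of large numbers \cite{jennrich}, and we include its standard proof.

\begin{lemma}\label{lem:fake}
Let $\Delta_m=\sup_{h\in\cH}|(\hat Q-Q)g_h|$. Then $\E\Delta_m\to0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $\omega_t(\x)$ be the supremum of $|g(\x;\al)-g(\x;\al')|$ over parameters at distance at most $t$. Then $\omega_t\le1$, and uniform continuity on $\cA$ gives $\omega_t(\x)\to0$ as $t\to0$. Hence $Q\omega_t\to0$. Cover $\cA$ by balls of radius $t$ with centers $\al_1,\dots,\al_{K_t}\in\cA$. Then
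\begin{equation*}
\Delta_m\le Q\omega_t+\hat Q\omega_t+\sum_{k=1}^{K_t}\big|(\hat Q-Q)g(\cdot;\al_k)\big|.
\end{equation*}
Each term of the sum has second moment at most $1/m$, so
\begin{equation}\label{eq:fake}
\E\Delta_m\le2Q\omega_t+K_t/\sqrt m.
\end{equation}
Let $m\to\infty$ and then $t\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $\cA$ is compact and that $g(\x;\al)$ is continuous in $\al$ for every $\x$. For every $n\ge1$ there is an $N$, depending only on $n$, $p_g$ and the model, with the following property. For all $m\ge N$ and all $0<\delta'\le\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\begin{aligned}
BR(r_s)-BR(r)\le{}&\frac12\Rad(\cH)+4\sqrt{\frac{\log(2/\delta')}{n}}\\
&+BR(r_0)-BR(r).
\end{aligned}
\end{equation}
In particular, \eqref{eq:source} holds.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:fake} and Markov's inequality, we can choose $N$ so that
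\begin{equation}\label{eq:N}
\Pr\Big\{2\Delta_m>\frac1{4\sqrt n}\Big\}\le e^{-n}\qquad\text{for all }m\ge N.
\end{equation}
Put $s=\log(2/\delta')$. If $s\ge n$, then \eqref{eq:main} always holds, because $BR(r_s)-BR(r_0)\le2$. So let $s<n$. Since $\widehat{BR}(r_s)\le\widehat{BR}(r_0)$,
\begin{equation*}
\begin{aligned}
&BR(r_s)-BR(r_0)\\
&\quad\le(BR-\widehat{BR})(r_s)-(BR-\widehat{BR})(r_0)\\
&\quad\le2\Delta_m+(\hat P-P)u_{r_s}.
\end{aligned}
\end{equation*}
Apply \eqref{eq:N} and Lemma \ref{lem:real}. Outside an event of probability at most $e^{-n}+e^{-s}\le\delta'\le\delta$, the last line is at most
\begin{equation*}
\frac12\Rad(\cH)+\frac{3/4+\sqrt{8s}}{\sqrt n}.
\end{equation*}
Finally, $s>\log2>9/16$, so $3/4+\sqrt{8s}\le\sqrt s+3\sqrt s$. Adding $BR(r_0)-BR(r)$ to both sides gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The sign of $\hat r$ was used only to deduce its continuity from that of $g$. The proof thus also covers real-valued models that are continuous in $\al$.
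\end{remark}

\begin{remark}
No value of $N$ is given in \cite{ding}. Here one can be read off from \eqref{eq:fake} and \eqref{eq:N}. It is large, and we have not optimized it. The level $e^{-n}$ serves only to make one $N$ work for all $\delta$. For a single $\delta$, it can be replaced by $\delta/2$.
\end{remark}

\section{A Synthetic Example}\label{sec:example}
This section is not needed for the proof. It shows that \eqref{eq:source} is false if the threshold on $m$ must be independent of $n$, even when that threshold may depend on $\delta$. The dependence on $n$ in Theorem \ref{thm:main} is therefore unavoidable.

\noindent\textbf{Setup:} Let $p_r$ and $p_g$ both be uniform on $[0,1]$, so that $r=1$. For $\alpha\in[0,2]$, let $h_\alpha$ equal $\alpha$ on $[0,1/2]$ and $1$ elsewhere. This model satisfies all the assumptions, and $\Rad(\cH)\le3/\sqrt n$. Let $\hat p$ and $\hat q$ be the fractions of real and fake points in $[0,1/2]$. Fix $0<\delta'=\delta<\Pr\{Z^2>40\}$, where $Z$ is standard normal.

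\noindent\textbf{Result:} The derivatives of $BR(h_\alpha)$ and $\widehat{BR}(h_\alpha)$ are $\sigma'(\alpha)(\alpha-1)/2$ and $\sigma'(\alpha)(\hat q\alpha-\hat p)$. Hence $r_0=r$. Whenever $\hat p>0$, the parameter of $r_s$ is $\hat\alpha=\min\{2,\hat p/\hat q\}$, where division by zero gives $\infty$. Since $\sigma'>1/10$ on $[0,2]$,
\begin{equation*}
BR(r_s)-BR(r)\ge(\hat\alpha-1)^2/40.
\end{equation*}
For fixed $m$ and $n\to\infty$, the right side of \eqref{eq:source} tends to $1/m$, while $\hat\alpha$ tends almost surely to $a_m=\min\{2,1/(2\hat q)\}$. By the central limit theorem, $\sqrt m\,(a_m-1)$ converges in law to $Z$. So for every sufficiently large $m$,
\begin{equation*}
\Pr\big\{(a_m-1)^2/40>1/m\big\}>\delta.
\end{equation*}
For each such $m$, Fatou's lemma shows that \eqref{eq:source} fails with probability greater than $\delta$ for all large $n$.

\section{Conclusion}
We have proved the convergence theorem of Ding, Wang and Welch from one random split of the real sample. Monotonicity of the maximizer gives the Rademacher term, and independence of the held-out points gives the confidence term. No martingale, ghost sample or induction is needed, and the resulting bound is slightly stronger than the original.

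\begin{thebibliography}{99}

\bibitem{goodfellow}
I.~Goodfellow \emph{et al.}, ``Generative adversarial nets,'' in \emph{Advances in Neural Information Processing Systems 27}, 2014, pp. 2672--2680.

\bibitem{azadi}
S.~Azadi, C.~Olsson, T.~Darrell, I.~Goodfellow, and A.~Odena, ``Discriminator rejection sampling,'' in \emph{International Conference on Learning Representations}, 2019.

\bibitem{turner}
R.~Turner, J.~Hung, E.~Frank, Y.~Saatchi, and J.~Yosinski, ``Metropolis-Hastings generative adversarial networks,'' in \emph{International Conference on Machine Learning}, 2019, pp. 6345--6353.

\bibitem{ding}
X.~Ding, Z.~J. Wang, and W.~J. Welch, ``Subsampling generative adversarial networks: Density ratio estimation in feature space with Softplus loss,'' arXiv:1909.10670, 2019.

\bibitem{ding2}
X.~Ding, Y.~Wang, Z.~J. Wang, and W.~J. Welch, ``Efficient subsampling of realistic images from GANs conditional on a class or a continuous variable,'' \emph{Neurocomputing}, 2023.

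\bibitem{uehara}
M.~Uehara, I.~Sato, M.~Suzuki, K.~Nakayama, and Y.~Matsuo, ``Generative adversarial nets from a density ratio estimation perspective,'' arXiv:1610.02920, 2016.

\bibitem{sugiyama}
M.~Sugiyama, T.~Suzuki, and T.~Kanamori, \emph{Density Ratio Estimation in Machine Learning}. Cambridge University Press, 2012.

\bibitem{jennrich}
R.~I. Jennrich, ``Asymptotic properties of non-linear least squares estimators,'' \emph{Annals of Mathematical Statistics}, vol.~40, no.~2, pp. 633--643, 1969.

\bibitem{koltchinskii}
V.~Koltchinskii, ``Rademacher penalties and structural risk minimization,'' \emph{IEEE Transactions on Information Theory}, vol.~47, no.~5, pp. 1902--1914, 2001.

\bibitem{bm}
P.~L. Bartlett and S.~Mendelson, ``Rademacher and Gaussian complexities: Risk bounds and structural results,'' \emph{Journal of Machine Learning Research}, vol.~3, pp. 463--482, 2002.

\bibitem{lt}
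M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{mohri}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar, \emph{Foundations of Machine Learning}. MIT Press, 2012.

\bibitem{mcdiarmid}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, 1989, pp. 148--188.

\bibitem{bss}
A.~S. Bandeira, A.~Singer, and T.~Strohmer, \emph{Mathematics of Data Science}, arXiv:2607.11938, 2026.

\bibitem{bbl}
P.~L. Bartlett, S.~Boucheron, and G.~Lugosi, ``Model selection and error estimation,'' \emph{Machine Learning}, vol.~48, pp. 85--113, 2002.

\bibitem{syrgkanis}
V.~Syrgkanis, ``A sample complexity measure with applications to learning optimal auctions,'' arXiv:1704.02598, 2017.

\bibitem{sachs}
S.~Sachs, T.~van Erven, L.~Hodgkinson, R.~Khanna, and U.~\c{S}im\c{s}ekli, ``Generalization guarantees via algorithm-dependent Rademacher complexity,'' arXiv:2307.02501, 2023.

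\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no.~301, pp. 13--30, 1963.

\bibitem{bkl}
A.~Blum, A.~Kalai, and J.~Langford, ``Beating the hold-out: Bounds for K-fold and progressive cross-validation,'' in \emph{Proceedings of the Twelfth Annual Conference on Computational Learning Theory}, 1999, pp. 203--208.

\end{thebibliography}

\end{document}
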